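# Minimax Limits of Logit Ensembles via a Sharp Bias-Variance Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance term of the classification log-likelihood is a Bregman Information in the logit space, and averaging the logits of independently trained models removes it. This suggests training models with small bias and leaving their variance to an ensemble. In this work, we determine how far this strategy can go when learning a distribution on $k$ classes. With $m$ members and $n$ fresh samples per member, the minimax Kullback-Leibler risk of logit averaging has order $\ln(1+k/(n\min\{n,\ln(em)\}))$ for all $k$, $n$, and $m$. The ensemble is thus worth about $n\ln m$ samples and never more than about $n^2$, while probability averaging is worth $nm$. We also find the leading constant and show that logit averaging saturates at $m=4^n$. Further, we derive the bias-variance frontier of a single model, which is doubly exponential. For fixed $k$, a model with bounded Bregman Information can reduce the worst-case bias below the usual $1/n$ rate only by a factor of order $\ln\ln n$.

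## 1 INTRODUCTION

Ensembles are a standard way to improve probabilistic classifiers, and bias-variance decompositions are the standard explanation of their success. Gruber and Buettner (2023) give such a decomposition for strictly proper scores. For classification, the bias depends only on the mean logits, and the variance is the Bregman Information generated by the LogSumExp function. Averaging logits leaves the first term unchanged and reduces the second. Following Gupta et al. (2022), they caution that averaging probabilities may nevertheless do better, since it can also change the bias.

Such comparisons hold the ensemble members fixed. However, members can be designed for the ensemble, and the decomposition tells us how: minimize the bias and accept a large variance. We therefore ask the following. *How much bias can be traded for Bregman Information, and how good is the best possible logit ensemble?*

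We answer both parts for the basic problem of predicting a categorical label, with no restriction on the training method. Our **contributions** are as follows:

- In Section 3.2, we determine the minimax risk of logit averaging up to universal constants, for all numbers of classes, samples, and members. Matching probability averaging takes exponentially many members, when it is possible at all (Table 1).
- In Section 3.3, we find the exact asymptotic risk and the ensemble size at which it stops improving.
- In Section 3.4, we derive the frontier between worst-case bias and worst-case Bregman Information, including the constant in its inner exponent.

**Table 1:** Minimax excess log loss for fixed $k$ and $n\to\infty$. The constant $\beta$ is defined in Lemma 3.1.

| Prediction | Risk | Source |
|---|---|---|
| Single model | $\sim (k-1)/(2n)$ | Braess and Sauer (2004) |
| Logit average, $1\ll\ln m\ll n$ | $\sim \beta(k-1)/(n\ln m)$ | Theorem 3.3 |
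| Logit average, $m\ge 4^n$ | $\sim \beta(k-1)/n^2$ | Theorem 3.3 |
| Probability average | $\le (k-1)/(nm)$ | Example 2.2 |

## 2 BACKGROUND

We recall the decomposition, define the optimization problems, and then discuss earlier work.

### 2.1 Bregman Information in the Logit Space

Let $\mathrm{LSE}(z)=\ln\sum_{i=1}^k e^{z_i}$, and let $\mathrm{sm}=\nabla\mathrm{LSE}$ be the softmax function. The **Bregman Information** (Banerjee et al., 2005) of a random logit vector is
$$\mathbb B_{\mathrm{LSE}}[\hat z]=\mathbb E[\mathrm{LSE}(\hat z)]-\mathrm{LSE}(\mathbb E\hat z).$$
For a target distribution $Q$, we have
$$\mathrm{KL}(Q\,\|\,\mathrm{sm}(z))=\mathrm{LSE}(z)-\sum_iQ_i(z_i-\ln Q_i).\tag{1}$$
Taking expectations gives
$$\mathbb E\,\mathrm{KL}(Q\,\|\,\mathrm{sm}(\hat z))=\underbrace{\mathbb B_{\mathrm{LSE}}[\hat z]}_{\text{Variance}}+\underbrace{\mathrm{KL}(Q\,\|\,\mathrm{sm}(\mathbb E\hat z))}_{\mathrm{Bias}(Q)}.$$
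This is Corollary 3.6 of Gruber and Buettner (2023) with the noise term subtracted. Its formulation through log-probabilities goes back to Heskes (1998).

### 2.2 Learners and Ensembles

A **learner** maps $n$ i.i.d. labels from $Q$ and an independent random seed to a vector $\hat z\in\mathbb R^k$. We only assume that $\hat z$ is integrable for every $Q$. Its **logit ensemble** $\bar z_m$ is the mean of $m$ independent copies, each with its own training set and seed. We set $\bar z_\infty=\mathbb E\hat z$. The excess log loss of the ensemble is
$$\mathrm{Risk}_m(Q)=\mathbb E\,\mathrm{KL}(Q\,\|\,\mathrm{sm}(\bar z_m))=\mathbb B_{\mathrm{LSE}}[\bar z_m]+\mathrm{Bias}(Q).$$

**Definition 2.1.** For $k\ge2$, the **minimax ensemble risk** and the **bias-variance frontier** are
$$\mathcal R(k,n,m)=\inf_{\hat z}\sup_Q\mathrm{Risk}_m(Q),$$
$$\mathcal V(k,n,b)=\inf\Big\{\sup_Q\mathbb B_{\mathrm{LSE}}[\hat z]\;:\;\sup_Q\mathrm{Bias}(Q)\le b\Big\}.$$
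The suprema run over all distributions on $k$ classes. The learner may depend on $k$, $n$, $m$, and $b$.

**Example 2.2.** Probability averaging can use all $nm$ samples. Let a member with class counts $K_i$ predict $(mK_i+1)/(mn+k)$. The average $\hat q$ of these predictions is Laplace's rule on the pooled data. The standard bound for this rule is
$$\mathbb E\,\mathrm{KL}(Q\|\hat q)\le\ln\sum_iQ_i^2\,\mathbb E[1/\hat q_i]\le\ln\Big(1+\frac{k-1}{nm+1}\Big).$$

### 2.3 Other Limits on Bias and Averaging

Gupta et al. (2022), Wood et al. (2023), Mattei and Garreau (2023), and Razafindralambo et al. (2026) study when an ensemble improves on given members. For a single model, the minimax risk is studied by Braess and Sauer (2004) and Paninski (2004). In distributed learning, Zhang et al. (2013) bound the error of averaged local estimators, and Shamir et al. (2014) show that the bias of particular estimators can make averaging ineffective. Our lower bounds hold for every local estimator.

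Derumigny and Schmidt-Hieber (2023a,b) prove that bias must be traded against the ordinary variance, or the mean absolute deviation, in several nonparametric and high-dimensional models. Closest to our setting, Mohri et al. (2026) show that the least worst-case probability-weighted bias in estimating $\ln p$ from a binomial count has order $n^{-2}$. This anticipates the scale of our infinite ensemble, for one probability and a different notion of bias. To our knowledge, neither the dependence of $\mathcal R$ on $m$ nor the frontier $\mathcal V$ has been determined.

Our methods build on the use of polynomial approximation in entropy estimation (Paninski, 2003; Jiao et al., 2015; Wu and Yang, 2016), where logarithmic gains in effective sample size also occur. The link between unbiased estimation and polynomials is classical (Halmos, 1946), and estimating logarithms by harmonic numbers goes back at least to Grassberger (1988).

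## 3 THE LIMITS OF TRADING BIAS FOR VARIANCE

We first introduce an approximation constant and then state the results for ensembles and single models. The proofs are in Appendix B.

### 3.1 Polynomial Approximation of the Logarithm

The mean logits of a learner are polynomials of degree at most $n$ in $Q$. To have small bias, they must imitate the logarithm. The appropriate error is
$$\ell(x,u)=e^u-x-x(u-\ln x),\qquad \ell(0,u)=e^u.$$
For an integer $D\ge1$ and $\lambda\ge0$, define
$$E_D(\lambda)=\inf_{\deg g\le D}\;\max_{0\le x\le1}\{\ell(x,g(x))-\lambda x\}.$$

**Lemma 3.1.** *The limit $\beta=\lim_{D\to\infty}D^2E_D(0)$ exists, and $0<\beta\le4$. Further:*

*(a) For every $\gamma<\beta$ there is $\lambda>0$ such that $E_D(\lambda)>\gamma/D^2$ for all large $D$.*

*(b) For every $\gamma>\beta$ there is $C_\gamma$ such that, for all large $D$, some polynomial $g$ of degree at most $D$ satisfies*
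$$\ell(x,g(x))\le\frac{1-x}{D^2}\min\Big\{\gamma,\frac{C_\gamma}{D^2x}\Big\}\qquad(0\le x\le1).$$

The number $\beta$ is an analogue of Bernstein's constant for the approximation of $|x|$. Algorithm 1 turns a polynomial into a learner. There, $h_j=\sum_{l=1}^j1/l$ with $h_0=0$, and $B_{l,N}(y)=\binom Nl y^l(1-y)^{N-l}$.

> **Algorithm 1: A learner with small bias**
>
> **Require:** block size $s$, number of blocks $N$ with $sN\le n$, polynomial $g=\sum_{l=0}^Na_lB_{l,N}$
>
> 1. Split the first $sN$ labels into $N$ blocks of size $s$.
> 2. Let $K_i$ be the number of these labels equal to $i$.
> 3. Let $J_i$ be the number of blocks containing $i$.
> 4. Return $\hat z_i=(h_{K_i}-h_{sN})+(a_{J_i}+h_N-h_{J_i})$.

### 3.2 The Minimax Risk of Logit Ensembles

**Theorem 3.2.** *There are universal constants $c,C>0$ such that, for all $k\ge2$, $n\ge1$, and $1\le m\le\infty$,*
$$c\ln\Big(1+\frac{k}{nL}\Big)\le\mathcal R(k,n,m)\le C\ln\Big(1+\frac{k}{nL}\Big),\qquad L=\min\{n,\ln(em)\}.$$

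Consequently, the number of samples per member needed for risk $\varepsilon\le1$ has order
$$\max\Big\{\sqrt{k/\varepsilon},\ \frac{k}{\varepsilon\ln(em)}\Big\}.$$
An infinite logit ensemble can learn from members that each see about $\sqrt k$ labels. An ensemble of size polynomial in $k$ needs about $k/\ln k$ labels per member.

### 3.3 The Leading Constant and Saturation

For $0\le u\le1$, define
$$I(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u).$$
The ratio $I(u)/u^2$ increases continuously from $1/2$ to $\ln2$.

**Theorem 3.3.** *Define $d\in[0,n]$ by*
$$2nI(d/n)=\min\{\ln m,\ n\ln4\}.$$
*If $n,m\to\infty$ and $k=o(d^2)$, with $m=\infty$ permitted, then*
$$\mathcal R(k,n,m)=(1+o(1))\frac{\beta(k-1)}{d^2}.$$

No relation between the growth of $n$ and $m$ is required. If $\ln m=o(n)$, then $d^2\sim n\ln m$. If $m\ge4^n$, then $d=n$, and the ensemble is asymptotically as good as an infinite one. For $m=\lfloor a^n\rfloor$ with $1<a<4$, it is worse by a constant factor. The case $m=\infty$ also shows that the least worst-case bias of any learner is asymptotically $\beta(k-1)/n^2$ when $k=o(n^2)$.

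We can read $d$ as the polynomial degree that the ensemble can afford. Using degree $d$ requires logit fluctuations of size roughly $e^{nI(d/n)}$, and averaging divides them by $\sqrt m$.

### 3.4 The Bias-Variance Frontier

In a single model, these fluctuations enter the LogSumExp function without averaging. This produces a second exponential.

**Theorem 3.4.** *Let $b=\beta(k-1)/d^2$, where $d^2/n\to\infty$, $\limsup d/n<1$, and $k=o(d^2)$. Then*
$$\mathcal V(k,n,b)=\ln\Big(1+\frac kn\exp\big(e^{(1+o(1))\,nI(d/n)}\big)\Big).$$

For example, let $k\le n$ and require the bias to be a fraction $1/\vartheta$ of $(k-1)/(2n)$, where $1\ll\vartheta\ll n$. Then
$$\mathcal V\Big(k,n,\frac{k-1}{2n\vartheta}\Big)=\ln\Big(1+\frac kn\exp\big(e^{(\beta+o(1))\vartheta}\big)\Big).$$
In particular, no sequence of learners has worst-case variance $O(k/n)$ and worst-case bias $o(k/n)$. For the Brier score, the empirical distribution has zero bias and variance at most $1/n$. Thus, the existence of a trade-off depends on the proper score.

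**Corollary 3.5.** *Fix $k\ge2$ and $v>0$. Among learners with $\sup_Q\mathbb B_{\mathrm{LSE}}[\hat z]\le v$, the infimum of the worst-case bias is*
$$(1+o(1))\frac{\beta(k-1)}{2n\ln\ln n}.$$

### 3.5 Other Ensemble Predictions

**Proposition 3.6.** *The lower bounds in Theorems 3.2 and 3.3 remain valid in each of the following settings.*

*(a) The members are independent but use different learners, and their logits are combined with fixed real weights.*

*(b) Each member has the distribution of one learner on $n$ labels, but the members are only conditionally i.i.d. given a common random variable.*

Part (a) includes products of experts and fixed temperatures. Part (b) includes Deep Ensembles and members that independently subsample $n$ labels from a common data set of any size.

### 3.6 Limitations and Future Work

Our results concern the worst case over the whole simplex, and the lower bounds use rare classes. They do not predict which averaging method is better on a particular data set. The learners in the upper bounds establish what is possible and can be very poor as single models. We do not know a closed form for $\beta$, or the leading constant when $k$ is proportional to $d^2$.

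## 4 CONCLUSION

We determined how much bias can be exchanged for Bregman Information in the logit decomposition. For a single model, the frontier is doubly exponential. For a logit ensemble, the effective sample size grows like $n\ln m$ until it saturates at order $n^2$. Probability averaging therefore has a worst-case advantage that no design of the members can remove.

## A OVERVIEW

Sections B.1 and B.2 contain the approximation theory. Section B.3 analyzes Algorithm 1, and Section B.4 reduces an arbitrary learner to a univariate polynomial. Sections B.5 to B.7 derive the results from these two components. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise.

## B MISSING PROOFS

### B.1 Preliminaries

With $\psi(w)=e^w-1-w$, we have $\ell(x,u)=x\psi(u-\ln x)$ for $x>0$. Thus, $\ell$ is nonnegative and convex in $u$. It has the following properties.

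- **(P1)** $\mathrm{KL}(Q\|\mathrm{sm}(z))=\sum_i\ell(Q_i,\ln\mathrm{sm}_i(z))\le\sum_i\ell(Q_i,z_i)$.
- **(P2)** $\ell(ax,u+\ln a)=a\,\ell(x,u)$ for $a>0$.
- **(P3)** $e^u\le2\ell(x,u)+2x$ and $x|u-\ln x|\le x+\ell(x,u)$.
- **(P4)** $\ell(x,u+v)\le(1+4|v|)\ell(x,u)+5|v|x$ for $|v|\le1$.

The gap in (P1) is $\psi(\mathrm{LSE}(z))$, and (P2) is immediate. Property (P3) follows from $e^w\ge\max\{0,2w\}$. For (P4), combine (P3) with $\ell(x,u+v)-\ell(x,u)=e^u(e^v-1)-xv$. We will also use
$$I(u)=\sup_{\eta\ge0}\{u\eta-\ln\cosh\eta\}=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)},\tag{2}$$
where the maximizer for $u<1$ is $\eta=\operatorname{artanh}u$.

We need three classical facts about polynomials (DeVore and Lorentz, 1993, Chapter 4; Trefethen, 2013, Theorem 8.2). Write $\mathcal E(\tau,\eta)=\{z\in\mathbb C:|z|+|\tau-z|\le\tau\cosh\eta\}$.

- **Markov's derivative bound.** If $\deg P\le D$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2D^2$ there.
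- **Bernstein's growth bound.** Under the same assumptions, $|P|\le e^{D\eta}$ on $\mathcal E(1,\eta)$.
- **Bernstein's approximation bound.** A real polynomial bounded by $1$ on $\mathcal E(\tau,\eta)$ is uniformly within $2e^{-D\eta}/(e^\eta-1)\le 2e^{-D\eta}/\eta$ of a polynomial of degree at most $D$ on $[0,\tau]$.

For an integer $r\ge1$ and $x=\sin^2\theta$, the Fejér kernel
$$F_r(x)=\frac{\sin^2(r\theta)}{r^2\sin^2\theta}=\frac1{r^2}\sum_{|j|<r}(r-|j|)\cos(2j\theta)$$
is a polynomial of degree $r-1$ in $x$. Put $\Phi_r(x)=(1-x)F_r(x)$. Using $1-\cos(2j\theta)\le2j^2x$, we obtain on $[0,1]$
$$0\le F_r\le\min\{1,(r^2x)^{-1}\},\qquad1-F_r\le r^2x/3,\qquad1-\Phi_r\le r^2x.\tag{3}$$

**Lemma B.1.** *For $r\ge2$, the polynomial $f_r(x)=-\int_x^1(1-\Phi_r(t))\,dt/t$ has degree $r$. On $[0,1]$, it satisfies $f_r(x)\ge\ln x$ and*
$$\ell(x,f_r(x))\le\frac{4(1-x)}{r^2}\min\{1,(r^2x)^{-1}\}.$$

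*Proof.* By continuity, we may assume $x>0$. Let $w=f_r(x)-\ln x=\int_x^1\Phi_r(t)\,dt/t\ge0$. If $r^2x\ge1$, then $w\le(1-x)/(r^2x)\le1$, and we use $\psi(w)\le w^2$. Otherwise, $w\le1-\ln(r^2x)$, so $\ell\le xe^w\le e/r^2$, while $1-x\ge3/4$. ∎

**Lemma B.2.** *Let $\theta_j=(2j-1)\pi/(8D)$ and $x_j=\sin^2\theta_j$ for $1\le j\le2D$, so that $x_j\asymp j^2/D^2$. Every polynomial $P$ of degree at most $D$ satisfies*
$$|P(0)|\le C\sum_{j=1}^{2D}j^{-3}|P(x_j)|.$$

*Proof.* The $x_j$ are the zeros of $T(x)=\cos(4D\theta)$, which has degree $2D$ in $x=\sin^2\theta$. Since $|T'(x_j)|=4D/\sin(2\theta_j)$, the $j$th Lagrange basis polynomial has absolute value $\cot(\theta_j)/(2D)\le C/j$ at zero. Apply Lagrange interpolation to $PF_D$, which has degree less than $2D$. Finally, use $F_D(0)=1$ and $F_D(x_j)\le C/j^2$. ∎

**Lemma B.3.** *Let $D\ge1$, $\deg g\le D$, and $\ell(x,g(x))\le10$ on $[0,1]$. Then $|g|\le CD^2$ there. For $N\ge D$, the coefficients in $g=\sum_la_lB_{l,N}$ satisfy*
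$$|a_l|\le CN^3e^{NI(D/N)}.$$

*Proof.* By (P3), the polynomial $xg(x)$ is bounded by a constant. It vanishes at zero, so Markov's bound and the mean value theorem give $|g|\le CD^2$.

Bernstein's growth bound and (2) now give
$$|g(z)|\le CD^2e^{NI(D/N)}(|z|+|1-z|)^N\qquad(z\in\mathbb C).$$
By homogeneity and continuity, all complex $u,v$ satisfy
$$\Big|\sum_la_l\binom Nl u^lv^{N-l}\Big|\le CD^2e^{NI(D/N)}(|u|+|v|)^N.$$
Let $u$ run over the circle of radius $l/N$, set $v=1-l/N$, and extract the $l$th Fourier coefficient. This bounds $|a_l|B_{l,N}(l/N)$ by $CD^2e^{NI(D/N)}$. Since $l$ is a mode of this binomial distribution, $B_{l,N}(l/N)\ge1/(N+1)$. ∎

### B.2 Proof of Lemma 3.1

Define $\beta=\sup_{\lambda>0}\liminf_DD^2E_D(\lambda)$. Then (a) holds by definition, and Lemma B.1 gives $\beta\le4$. Since $E_D(0)\ge E_D(\lambda)$, part (b) will imply $D^2E_D(0)\to\beta$.

For positivity, suppose $\deg g\le D$ and $\ell(x,g(x))\le D^{-2}+x$. By (P3), $|g(x_j)+2\ln D|\le C\ln(2j)$. Lemma B.2 gives $\ell(0,g(0))=e^{g(0)}\ge c/D^2$. Hence, $E_D(1)\ge c/D^2$ and $\beta>0$.

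To prove (b), we rescale one good polynomial to all large degrees. Fix $\varepsilon\in(0,1)$. There are $D_0\ge\varepsilon^{-3}$ and $g_0$ of degree at most $D_0$ with
$$\ell(y,g_0(y))\le(\beta+\varepsilon)/D_0^2+\varepsilon^3y\qquad(0\le y\le1).$$
By (P3) and Lemma B.3, we have $e^{g_0}\le C$ and $|g_0|\le CD_0^2$. For an integer $s\ge1$, put
$$t=sD_0,\qquad y=s^2xF_s(x)\in[0,1],\qquad u(x)=g_0(y)-2\ln s.$$
The polynomial $u$ has degree at most $t$.

If $s^2x\le1$, then (3) gives $|\ln F_s|\le1/F_s-1\le s^2x/2$. By (P2),
$$\ell(x,u-\ln F_s)\le\frac{\beta+\varepsilon}{t^2F_s}+\varepsilon^3x.$$
Applying (P4) and $s^2/t^2\le\varepsilon^6$ yields
$$\ell(x,u)\le(\beta+\varepsilon)/t^2+C\varepsilon^3x+Cs^2x^2.$$
If $s^2x>1$, then
$$\ell(x,u)=e^{g_0(y)}/s^2-x+x\big(\ln(s^2x)-g_0(y)\big)\le CD_0^2s^6x^4.$$
Set $v=\varepsilon^2t^2x$. Together, these bounds give on all of $[0,1]$
$$t^2\ell(x,u)\le\beta+\varepsilon+C\varepsilon v+\frac{Cv^2}{\varepsilon^4D_0^2}+\frac{Cv^4}{\varepsilon^8D_0^4}\le\beta+C\varepsilon(1+v^4).$$

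Now let $r=\lceil\varepsilon t\rceil\le2\varepsilon t$, $\chi=\Phi_r^5$, and $g=\chi u+(1-\chi)f_t$. Then $\deg g\le(1+10\varepsilon)t$. By (3),
$$0\le\chi\le(1-x)\min\{1,v^{-5}\},\qquad1-\chi\le\min\{1,20v\}.$$
Lemma B.1 gives $t^2\ell(x,f_t)\le4(1-x)\varepsilon^2/v$. Convexity of $\ell$ in its second argument therefore implies
$$\ell(x,g(x))\le\frac{1-x}{t^2}(\beta+C\varepsilon)\min\{1,1/v\}.$$
For large $D$, take the largest $s$ with $(1+10\varepsilon)sD_0\le D$. Then $D/t\to1+10\varepsilon$. Choosing $\varepsilon$ small in terms of $\gamma$ proves (b). ∎

### B.3 Analysis of Algorithm 1

**Lemma B.4.** *Let $n/2\le sN\le n$ and $1\le D\le N$. Suppose $\deg g\le D$ and $\ell(y,g(y))\le(1-y)\zeta(y)$ on $[0,1]$, where $0\le\zeta\le10/N$. Put $A=C_0N^3e^{NI(D/N)}$ for a sufficiently large universal $C_0$. For a class $i$, write $p=Q_i$, $y=1-(1-p)^s$, and $\mu_i=\mathbb E\hat z_i$. Algorithm 1 has the following properties.*

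*(a) We have*
$$\ell(p,\mu_i)\le\Big(1+\frac4N\Big)\frac{\zeta(y)}s+\frac{5\cdot\mathbf 1_{s>1}}{sN^2}.$$
*If $g\ge\ln$ on $(0,1]$, then also $\mu_i\ge\ln p$.*

*(b) If $m\ge A^2N^2$, then $\mathbb E\,\ell(p,\bar z_{m,i})\le\ell(p,\mu_i)+CA^2N^2/(mn)$.*

*(c) $\mathrm{Risk}_1(Q)\le2\ln(1+6N^2e^Ak/n)$.*

*Proof.* Write $n_0=sN$ and omit the class index. Then $K\sim\mathrm{Bin}(n_0,p)$ and $J\sim\mathrm{Bin}(N,y)$.

**(a)** Differentiating in $p$ and comparing the values at $p=1$ shows that
$$\mathbb E[h_K-h_{n_0}]=-\int_p^1\frac{1-(1-t)^{n_0}}t\,dt\ge\ln p.\tag{4}$$
Apply the same identity to $J$ and substitute $y(t)=1-(1-t)^s$. Since $\mathbb Ea_J=g(y)$, this gives
$$\mu=g(y)+\ln(p/y)+\rho,\qquad\rho=\int_p^1(1-t)^{n_0}\omega(t)\,dt,$$
where $\omega(t)=-\frac{d}{dt}\ln(y(t)/t)$, and $p/y$ is read as $1/s$ at $p=0$.

From $y(t)/t=\sum_{j=0}^{s-1}(1-t)^j$, we get $0\le\omega\le s-1$ and $y/p\ge s(1-y)$. Hence, $0\le\rho\le\mathbf 1_{s>1}(1-p)^{n_0}/N$. By (P2),
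$$\ell(p,\mu-\rho)=(p/y)\,\ell(y,g(y))\le\zeta(y)/s.$$
Now (P4) and $p(1-p)^{n_0}\le1/n_0$ prove the first claim. The second follows from $\rho\ge0$.

**(b)** Assume $m<\infty$, as the other case is trivial. Let $\xi=a_J+h_N-h_J$. Lemma B.3 gives $|\xi|\le A$. The assumption at $y=1$ forces $a_N=g(1)=0$. Thus, $\xi=0$ unless some block misses the class, and
$$\mathbb P(J<N)\le N(1-p)^s\le\frac{2N^2}{1+n_0p}.\tag{5}$$
For $|t|\le1/(2A)$, it follows that
$$\ln\mathbb Ee^{t(\xi-\mathbb E\xi)}\le t^2\,\mathbb E\xi^2\le\frac{2t^2A^2N^2}{1+n_0p}.$$

Let $K'$ be an independent copy of $K$. We have $|h_K-h_{K'}|\le2\,|\ln\frac{K+1}{K'+1}|$ and $\mathbb E\frac1{K+1}\le\min\{1,\frac1{n_0p}\}$. For $|t|\le1/2$, Jensen's inequality and the power series of $\cosh$ give
$$\mathbb Ee^{t(h_K-\mathbb Eh_K)}\le\mathbb E\cosh\big(t(h_K-h_{K'})\big)\le1+4t^2\Big(\mathbb E[K+1]\,\mathbb E\frac1{K+1}-1\Big)\le1+\frac{8t^2}{1+n_0p}.$$

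Apply both bounds with $t=2/m$. By Cauchy-Schwarz and independence of the members,
$$\ln\mathbb Ee^{\bar z_m-\mu}\le\frac{20A^2N^2}{m(1+n_0p)}\le20.$$
By (a) and (P3), $e^\mu\le C(1+n_0p)/n$. The claim follows from
$$\mathbb E\,\ell(p,\bar z_m)-\ell(p,\mu)=e^\mu\big(\mathbb Ee^{\bar z_m-\mu}-1\big).$$

**(c)** By (1) and Jensen's inequality, every ensemble satisfies
$$\mathrm{Risk}_m(Q)\le\ln\sum_i\mathbb Ee^{\bar z_{m,i}}-\Delta,\qquad\Delta=\sum_iQ_i(\mu_i-\ln Q_i).\tag{6}$$
We have $e^{h_K-h_{n_0}}\le(K+1)/n_0$. A union bound over the blocks gives
$$\mathbb E[(K+1)\mathbf 1_{J<N}]\le N(1-p)^s(1+n_0p)\le2N^2.$$
With $x=3kN^2/n_0$, we obtain $\sum_i\mathbb Ee^{\hat z_i}\le1+xe^A$. By (4) and (5), $-\Delta\le A\min\{1,x\}$. Concavity of the logarithm shows that this is at most $\ln(1+xe^A)$. Inserting both bounds into (6) proves (c). ∎

### B.4 Reduction to a Single Class

The next lemma shows that the mean logits of a learner with moderate ensemble risk are close to a polynomial of low degree.

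**Lemma B.5.** *Fix $\delta\in(0,1/4]$ and put $\kappa=1-2\delta$. Suppose a learner has $\mathrm{Bias}\le b$ and $\mathrm{Risk}_m\le R$ for all $Q$, where $0<b\le R<\infty$. Let $\pi_0$ be a probability measure on $[0,1]$ with $k\int p\,d\pi_0\le\delta^2/2$. Choose $\tau\in(0,1]$, $\eta>0$, and an integer $D\ge1$. Set*
$$M=\min\{n,\lceil n\tau\cosh\eta\rceil\},\qquad\Lambda=1+R+nb/k+\ln(1+nR/k).$$
*There are a class $i<k$ and a segment of distributions $Q^p=(1-p)Q^0+pQ^1$, $0\le p\le1$, with*
$$Q_i^p=\kappa p,\qquad Q_k^p=Q_k^0-\kappa p,\qquad Q_k^0\ge1-\delta,$$
*such that $q(p)=\mathrm{sm}(\mathbb E_{Q^p}\hat z)$ has the following properties.*

*(a) We have*
$$\int\ell(\kappa p,\ln q_i(p))\,d\pi_0\le\frac{(1+\delta)b}{(1-\delta)^2(k-1)}.$$

*(b) The function $G=\ln q_i-\ln q_k$ is a polynomial of degree at most $n$. If $D<n$ and $m<\infty$, its uniform distance on $[0,\tau]$ from some polynomial of degree at most $D$ is at most*
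$$C_\delta\sqrt m\,\Lambda M^3\eta^{-1}\big(1+\tau(\cosh\eta-1)\big)^ne^{-D\eta}.\tag{7}$$

*Proof.* Constants in this proof may depend on $\delta$.

**Choosing the segment.** Put $w=\min\{\delta/M,\ \delta^2n/(2kM^2)\}$. Let $\pi$ consist of $(1-wM)\pi_0$ and mass $w$ at each grid point $1/n,\dots,M/n$. Then $k\int p\,d\pi\le\delta^2$. With $q=\mathrm{sm}(\mathbb E_Q\hat z)$ and $\bar q=\mathrm{sm}(\bar z_m)$, define
$$\Psi_i(Q)=\ell(Q_i,\ln q_i)+\frac{\delta b}R\,\mathbb E_Q\ell(Q_i,\ln\bar q_i).$$
These terms are nonnegative, and their sum is at most $(1+\delta)b$ by (P1).

Draw $X_1,\dots,X_{k-1}$ independently from $\pi$, and set $Q=(\kappa X_1,\dots,\kappa X_{k-1},1-\kappa\sum_jX_j)$. The event $\Omega_i=\{\sum_{j\ne i}X_j\le\delta\}$ is independent of $X_i$ and has probability at least $1-\delta$. On this event, $Q$ is a distribution with $Q_k\ge\delta$. Therefore,
$$\sum_{i<k}\mathbb E[\mathbf 1_{\Omega_i}\Psi_i(Q)]\le(1+\delta)b.$$
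We can thus fix $i$ and values of $(X_j)_{j\ne i}$ in $\Omega_i$ such that the segment obtained by setting $X_i=p$ satisfies
$$\int\Psi_i(Q^p)\,d\pi\le\frac{(1+\delta)b}{(1-\delta)(k-1)}.\tag{8}$$
Since $\pi\ge(1-\delta)\pi_0$, this proves (a).

**Bounding one member.** Consider a grid point $p=j/n$. Since $n/(kw)\le CM^2(1+n/k)$, Equation (8) gives
$$n\,\ell(\kappa p,\ln q_i)\le CM^2\Lambda,\qquad n\,\mathbb E\ell(\kappa p,\ln\bar q_i)\le CM^2(R+nR/k).$$
Since $Q_k^p\ge\delta$, properties (P1) and (P3) give
$$-\ln q_k\le C(1+R),\qquad\mathbb E[-\ln\bar q_k]\le C(1+R)\tag{9}$$
on the entire segment.

Let $Z=\hat z_i-\hat z_k+\ln n$, and let $\bar Z$ be its ensemble average. Then $\mathbb EZ=\ln(nq_i)-\ln q_k$ and $\bar Z=\ln(n\bar q_i)-\ln\bar q_k$. At the grid point, (P3) and Jensen's inequality yield
$$|\mathbb EZ|\le|\ln(\kappa j)|+1+\frac{n\,\ell(\kappa p,\ln q_i)}{\kappa j}+C(1+R)\le CM^2\Lambda,$$
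$$\mathbb E\bar Z^+\le\ln(1+n\mathbb E\bar q_i)+C(1+R)\le\ln\big(CM^2(1+R+nR/k)\big)+C(1+R)\le CM^2\Lambda.$$
Hence, $\mathbb E|\bar Z-\mathbb EZ|=2\,\mathbb E(\bar Z-\mathbb EZ)^+\le CM^2\Lambda$.

The Marcinkiewicz-Zygmund inequality states that $\mathbb E|\sum_jY_j|\ge c\,\mathbb E(\sum_jY_j^2)^{1/2}$ for independent, integrable, centered variables. Together with $(\sum_{j\le m}Y_j^2)^{1/2}\ge m^{-1/2}\sum_{j\le m}|Y_j|$, it gives
$$\mathbb E|Z-\mathbb EZ|\le C\sqrt m\;\mathbb E|\bar Z-\mathbb EZ|.\tag{10}$$
Consequently, $\mathbb E|Z|\le C\sqrt m\,M^2\Lambda$ at every grid point.

**Passing to complex arguments.** Generate each label from $Q^1$ with probability $p$ and from $Q^0$ otherwise. Let $a_l$ be the mean of $Z$ given that exactly $l$ labels come from $Q^1$. It does not depend on $p$, and
$$G(p)+\ln n=\sum_{l=0}^na_lB_{l,n}(p).$$
Put $U(p)=\sum_l|a_l|B_{l,n}(p)\le\mathbb E_{Q^p}|Z|$.

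Assume $D<n$, so that $n\ge2$. For $p\le M/n$ and $l\ge1$, unimodality gives $B_{l,n}(p)\le B_{l,n}(\min\{l,M\}/n)$. Also, $B_{0,n}(p)\le1\le4B_{0,n}(1/n)$. Thus,
$$U(p)\le4\sum_{j=1}^MU(j/n)\le C\sqrt m\,M^3\Lambda\qquad(0\le p\le M/n).$$
For complex $z$, the triangle inequality gives
$$|G(z)+\ln n|\le(|z|+|1-z|)^n\;U\Big(\frac{|z|}{|z|+|1-z|}\Big).$$
On $\mathcal E(\tau,\eta)$, the argument of $U$ is at most $\min\{1,\tau\cosh\eta\}\le M/n$. Further, $|z|+|1-z|\le1+\tau(\cosh\eta-1)$ there. Bernstein's approximation bound now gives (7). ∎

### B.5 Proof of Theorem 3.2

**Upper bound.** First let $L$ exceed a sufficiently large universal constant. Use Algorithm 1 with $N=D=\lfloor L/2\rfloor$, $s=\lfloor n/N\rfloor$, and $g=f_N$. Lemma B.4 applies with $\zeta=4/N^2$, and
$$A^2N^3=C_0^2N^94^N\le e^{2N-1}\le m.$$
Parts (a) and (b) give $\Sigma:=\sum_i\mathbb E\ell(Q_i,\bar z_{m,i})\le Ck/(nL)$ and $\Delta\ge0$. Since $\sum_i\mathbb Ee^{\bar z_{m,i}}=1+\Sigma+\Delta$, Equation (6) yields
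$$\mathrm{Risk}_m\le\ln(1+\Sigma+\Delta)-\Delta\le\ln(1+\Sigma)\le C\ln\big(1+k/(nL)\big).$$

For bounded $L$, use $\hat z_i=h_{K_i}-h_n$ with counts from all $n$ labels. Convexity, (4), (6), and $e^{\hat z_i}\le(K_i+1)/n$ give $\mathrm{Risk}_m\le\mathrm{Risk}_1\le\ln(1+k/n)$, which suffices.

**Lower bound.** Let $R>0$ bound the risk of a learner for all $Q$. We may assume $R\le k/(nL)$, since otherwise the claim holds. Apply Lemma B.5 with
$$b=R,\qquad\delta=1/4,\qquad\tau=L/n,\qquad\eta=1,\qquad D=\lceil2L\rceil.$$
For the nodes of Lemma B.2, put $p_j=\tau x_j\asymp j^2/(nL)$. Let $\pi_0$ have mass $\alpha j^{-5}$ at $p_j$ and its remaining mass at zero, where $\alpha=c_0\min\{1,nL/k\}$. For a small universal $c_0$, the mass at zero is at least $1/2$ and the condition on the mean holds.

Write $\ell_j=\ell(\kappa p_j,\ln q_i(p_j))$. Part (a) of the lemma gives
$$q_i(0)\le CR/k,\qquad nL\sum_jj^{-5}\ell_j\le\frac{CnLR}{\alpha k}\le C(1+R).\tag{11}$$

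If $D<n$, then $m\le e^L$, $M\le3L$, and $\Lambda\le3+R$. Thus, (7) is at most
$$C(1+R)e^{L/2}L^3e^Le^{-2L}\le C(1+R).$$
If $D\ge n$, then $G$ already has degree at most $D$. In both cases, (9) shows that $\ln q_i$ is within $C(1+R)$ of a polynomial of degree at most $D$ on $[0,\tau]$.

By (P3),
$$|\ln(nLq_i(p_j))|\le C\ln(2j)+CnL\,\ell_j/j^2.$$
Apply Lemma B.2 to the approximating polynomial, rescaled to $[0,1]$ and shifted by $\ln(nL)$. With (11), we obtain $|\ln(nLq_i(0))|\le C(1+R)$.

The first bound in (11) now implies $Re^{CR}\ge ck/(nL)$. Since $Re^{CR}\le e^{(C+1)R}-1$, we conclude that $R\ge c\ln(1+k/(nL))$. ∎

### B.6 Proofs of Theorems 3.3 and 3.4

In this section, we write $L=d^2/n$ and consider sequences with
$$d\le n,\qquad L\to\infty,\qquad k=o(d^2).\tag{12}$$
The assumptions of both theorems imply (12). Since $nI(d/n)\ge L/2$, every fixed power of $L$ is $e^{o(nI(d/n))}$.

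**Lemma B.6.** *Assume (12) and fix $\gamma>\beta$. Algorithm 1 can be chosen to satisfy the assumptions of Lemma B.4 eventually, with $N\le L^2$, $A\le e^{(1+o(1))nI(d/n)}$, and*
$$\sup_Q\sum_i\ell(Q_i,\mu_i)\le(\gamma+o(1))(k-1)/d^2.$$

*Proof.* Take $s=\lceil n/L^2\rceil$, $N=\lfloor n/s\rfloor$, and $D=\lfloor d/\sqrt s\rfloor$. Then $N\le L^2$, $N\to\infty$, $sN\sim n$, $sD^2\sim d^2$, and $D^2/N\sim L$.

If $s=1$, then $D\le N=n$ and $NI(D/N)\le nI(d/n)$. If $s>1$, then $n>L^2$ and $N\ge L^2/2-1$. In this case, $D/N$ and $d/n$ tend to zero, so $NI(D/N)\sim L/2\sim nI(d/n)$. Also, $1/(sN^2)=o(d^{-2})$ in this case.

Choose $g$ from Lemma 3.1(b), so that $\zeta(y)=D^{-2}\min\{\gamma,C_\gamma/(D^2y)\}=o(1/N)$. By Lemma B.4(a), each class contributes at most $(\gamma+o(1))/d^2$. A most likely class has $y\ge p\ge1/k$, so it contributes only $o(k/d^2)$. Summing proves the claim. ∎

**Lemma B.7.** *Assume (12) and fix $0<\gamma<\beta$. Suppose a sequence of learners has $\mathrm{Bias}\le b=\gamma(k-1)/d^2$ and $\mathrm{Risk}_m\le R$ for all $Q$, where $b\le R<\infty$. Then eventually $d<n$, and with $\Lambda$ from Lemma B.5,*
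$$\sqrt m\,\Lambda\ge e^{(1-o(1))nI(d/n)}.$$

*Proof.* Otherwise, we can pass to a subsequence on which either $d=n$, or $\sqrt m\Lambda\le e^{(1-\varepsilon)nI(d/n)}$ for a fixed $\varepsilon>0$. Choose $\gamma'\in(\gamma,\beta)$, and then $\delta\le1/4$ so small that
$$\frac{1+\delta}{(1-\delta)^2}\,\gamma<(1-2\delta)\gamma'.\tag{13}$$
Put $\tau=\min\{1,L^2/n\}$ and $D=\lceil d\sqrt\tau\rceil$. Then $D\to\infty$ and $D^2\sim\tau d^2$.

**The prior.** Take $\lambda>0$ from Lemma 3.1(a) for $\gamma'$. The integral below is convex and continuous in $g$. It is affine and continuous on the weakly compact set of probability measures $\nu$ on $[0,1]$. By the minimax theorem (Sion, 1958), there is therefore a $\nu$ with
$$\int\{\ell(x,g(x))-\lambda x\}\,d\nu\ge\gamma'/D^2\qquad\text{whenever }\deg g\le D.\tag{14}$$
Taking $g=f_D$ gives $\int x\,d\nu\le4/(\lambda D^2)$. Let $\pi_0$ be the image of $\nu$ under $x\mapsto\tau x$. Then $k\int p\,d\pi_0\le4k/(\lambda d^2)\to0$, so Lemma B.5 applies.

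**The approximation.** If $d=n$, then $\tau=1$ and $D=n$, so $G$ itself has degree at most $D$, and any $\eta$ will do. Otherwise, choose $\eta$ as follows.

- If $\tau=1$, take $\eta=\operatorname{artanh}(d/n)$. By (2), $(\cosh\eta)^ne^{-D\eta}\le e^{-nI(d/n)}$.
- If $\tau<1$, take $\eta=L^{-1/2}$. Then $D\eta\ge L$ and $n\tau(\cosh\eta-1)=L/2+O(1)$. Here, $d/n\le L^{-1/2}$, so $nI(d/n)\sim L/2$.

In both cases, $M\le CL^2$ and $\eta\ge L^{-1/2}$. Thus, (7) is at most $\sqrt m\Lambda\,e^{-(1-o(1))nI(d/n)}=o(1)$.

By (P1), $Q_k^p\,\psi(\ln q_k(p)-\ln Q_k^p)\le b\to0$. Since $Q_k^p\ge\delta$, we have $\ln q_k(p)-\ln Q_k^p\to0$ uniformly. The Taylor polynomial of degree $D$ of $\ln(Q_k^0-\kappa p)$ has uniform error $o(1)$, because $\kappa/Q_k^0\le(1-2\delta)/(1-\delta)<1$. Consequently, $\ln q_i=G+\ln q_k$ is uniformly within $o(1)$ of a polynomial $P$ of degree at most $D$ on $[0,\tau]$.

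**The contradiction.** Insert $g(x)=P(\tau x)-\ln(\kappa\tau)$ into (14). By (P2) and (P4), eventually
$$\frac{\kappa\tau\gamma'}{D^2}\le\int\{\ell(\kappa p,P(p))-\lambda\kappa p\}\,d\pi_0\le(1+o(1))\int\ell(\kappa p,\ln q_i(p))\,d\pi_0.$$
The left side is asymptotic to $\kappa\gamma'/d^2$. By Lemma B.5(a), the right side is at most $(1+o(1))\frac{1+\delta}{(1-\delta)^2}\gamma/d^2$. This contradicts (13). ∎

**Proof of Theorem 3.3.** For the upper bound, apply Lemma B.6 with $d'=(1-\varepsilon)d$. We have $I(d'/n)\le(1-\varepsilon)^2I(d/n)$ and $m\ge e^{2nI(d/n)}$. Hence, $A^2N^2/m\le e^{-\varepsilon L}$ eventually. By (P1) and Lemma B.4(b),
$$\mathcal R(k,n,m)\le(\gamma+o(1))\frac{k-1}{d'^2}+\frac{Ck}n e^{-\varepsilon L}.$$
The last term is $o(k/d^2)$. Let $\gamma\downarrow\beta$ and $\varepsilon\downarrow0$.

For the lower bound, suppose that along a subsequence some learners have worst-case risk at most $\gamma(k-1)/d^2$, where $0<\gamma<\beta$. Choose $\varepsilon>0$ with $\gamma(1+\varepsilon)^2<\beta$, and set $d'=\min\{n,(1+\varepsilon)d\}$. Apply Lemma B.7 at $d'$ with
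$$b=R=\gamma(1+\varepsilon)^2(k-1)/d'^2.$$
Here, $\Lambda=O(1)$. The lemma first gives $d'<n$, so that $d'=(1+\varepsilon)d$ and $\sqrt m=e^{nI(d/n)}$. It then gives
$$nI(d/n)+O(1)\ge(1-o(1))\,nI(d'/n)\ge(1-o(1))(1+\varepsilon)^2\,nI(d/n).$$
This is impossible, since $nI(d/n)\to\infty$. ∎

**Proof of Theorem 3.4.** Let $d_\pm=(1\pm\varepsilon)d$, with $\varepsilon$ small enough that eventually $d_+\le n$.

Apply Lemma B.6 at $d_+$ with $\gamma=(1+\varepsilon)\beta$. By (P1), the resulting learner eventually has bias at most $b$. Its Bregman Information is at most its risk. Using Lemma B.4(c), $N\le CL^2$, and $k/n\le L$, we obtain
$$\mathcal V(k,n,b)\le\ln\Big(1+\frac kn\,CL^9e^{2A}\Big)\le\ln\Big(1+\frac kn\exp\big(e^{(1+o(1))nI(d_+/n)}\big)\Big).$$

Conversely, consider learners with bias at most $b$. Write their worst-case Bregman Information as $V=\ln(1+\frac kne^T)$, permitting $T=-\infty$. Apply Lemma B.7 at $d_-$ with $\gamma=(1-\varepsilon)^2\beta$, $m=1$, and $R=b+V$. Eventually,
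$$b\le1,\qquad nb/k\le1,\qquad V\le T^++\ln(1+L),\qquad nV/k\le e^T.$$
Thus, $\Lambda\le2T^++O(\ln L)$, and the lemma gives $T\ge e^{(1-o(1))nI(d_-/n)}$.

The function $I(u)/u^2$ is positive and uniformly continuous on $[0,1]$. Therefore, $I(d_\pm/n)/I(d/n)\to1$ uniformly as $\varepsilon\downarrow0$, which completes the proof. ∎

### B.7 Proofs of Corollary 3.5 and Proposition 3.6

For Corollary 3.5, apply Theorem 3.4 with $d^2=2(1\pm\varepsilon)n\ln\ln n$. The inner exponential is $(\ln n)^{1\pm\varepsilon+o(1)}$. Hence, $\mathcal V\to\infty$ for the plus sign and $\mathcal V\to0$ for the minus sign. Let $\varepsilon\downarrow0$. ∎

For Proposition 3.6(a), we may take all seeds to have the same distribution, by giving each member a seed for every learner. Average the prediction $\sum_jw_j\hat z^{(j)}$ over all permutations of the $m$ pairs of training set and seed. By convexity of (1), this does not increase the risk. The result is an ordinary logit ensemble, whose learner evaluates $\sum_jw_j\hat z^{(j)}$ on a single pair.

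For part (b), independence between members enters the lower bounds only through (10). Let $\mathcal F$ be generated by the common random variable, and put $Z_{\mathcal F}=\mathbb E[Z\mid\mathcal F]=\mathbb E[\bar Z\mid\mathcal F]$. Jensen's inequality gives $\mathbb E|Z_{\mathcal F}-\mathbb EZ|\le\mathbb E|\bar Z-\mathbb EZ|$. Applying (10) conditionally gives
$$\mathbb E|Z-Z_{\mathcal F}|\le C\sqrt m\;\mathbb E|\bar Z-Z_{\mathcal F}|\le2C\sqrt m\;\mathbb E|\bar Z-\mathbb EZ|.$$
Thus, (10) holds with a larger universal constant, and the proofs of both lower bounds apply. ∎
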